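# Cluster Points of Bregman Augmented Lagrangian Methods in Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal sequence of the augmented Lagrangian method with separable Bregman distances, applied to linear programs with a nonempty and bounded solution set, with parameters bounded above and away from zero. Iusem proved that its cluster points are optimal under a strict complementarity assumption, and left the general case open. We determine how far this result extends in linear programming. For a given program, the points which are cluster points for some Bregman function are exactly those of the bounded cells cut out by the constraints in the affine hull of the solution set. Hence the cluster points are optimal for all Bregman functions if and only if an associated matroid is series-parallel. For a given kernel $\theta$ with a continuous positive second derivative, the cluster points are optimal for all programs if $t\theta''(t)/\theta'(t)$ is slowly varying at $0$. The converse holds under a regularity assumption on $\theta''$ and $\theta'''$. Finally, we give real analytic kernels, arbitrarily close to the entropy, for which a program with one variable and four constraints produces a bounded sequence with no feasible cluster point.

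## 1 Introduction

The generalized augmented Lagrangian method with Bregman distances (GALB), due to Eckstein [11], has smoother subproblems than the classical method, but less is known about its primal iterates. Section 12 of Iusem's survey [13] contains two results on them. Theorem 9 states that their cluster points are optimal if every optimal primal-dual pair is strictly complementary, a condition called SCA. Theorem 10 dispenses with SCA, but concerns weighted averages of the iterates, assuming that these are bounded. Whether the iterates themselves have optimal cluster points without SCA is posed there as an open problem.

Results for averages appear also in [18], [16], [14] and, more recently, in [19] and [17]. For linear programs, the trajectory of the exponential penalty is analyzed in [5]. The work closest to ours is that of Cruz Neto, Ferreira, Iusem and Monteiro [7]. They prove convergence of the non-averaged sequence (the dual one, in their formulation), with rates, for linear programs and a particular family of kernels.

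We show that the problem in [13] has a negative answer for GALB already in linear programming, and we locate the boundary between the two possible behaviors. Throughout, the solution set is assumed to be nonempty and bounded.

First we fix the program and allow all the Bregman functions considered in [13]. We find the exact set of possible cluster points, and show that a smooth Bregman function can produce all of them in one run. This gives the weakest hypothesis which can replace SCA: every basic solution in the affine hull of the solution set must be feasible.

Then we fix a kernel and allow all programs. We give a condition on the kernel which guarantees optimality of the cluster points, and prove that it is necessary within a regularity class containing the usual kernels. This is a different question from convergence, since the condition admits kernels for which neither the iterates nor their averages converge. To our knowledge, both characterizations are new. We make no claim about the doubly augmented variant studied in [13].

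Section 2 describes the method, and Section 3 confines its iterates to bounded cells. Section 4 shows that this confinement cannot be improved. Sections 5 and 6 give the conditions on the problem and on the kernel, and Section 7 contains explicit examples.

## 2 The Method and Its Path

We consider the problem $(P)$ given by

$$\min c^tx\quad\text{s.t.}\quad f_i(x)=a_i^tx-b_i\le 0\quad(1\le i\le m),$$

with $x\in\mathbb R^n$. Let $A$ be the matrix with rows $a_i^t$. **The solution set $S_P^*$ is always assumed nonempty and bounded.** Thus no $v\ne0$ satisfies $Av\le0$ and $c^tv\le0$. It follows that $A$ has rank $n$ and, by Stiemke's theorem of the alternative, that $c+A^t\hat y=0$ for some $\hat y\in\mathbb R^m_{++}$.

Let $I$ be the set of indices $i$ such that $f_i$ vanishes on $S_P^*$, let $J$ be its complement, and put

$$M=\{x:f_i(x)=0\ (i\in I)\}.$$

By the Goldman–Tucker theorem, $I$ is the largest support of a dual solution. Hence $S_P^*=\{x\in M:f_i(x)\le0\ (i\in J)\}$, and $M$ is the affine hull of $S_P^*$.

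**Definition 1.** A *kernel* is a continuous, strictly convex function $\theta:\mathbb R_+\to\mathbb R$, continuously differentiable on $\mathbb R_{++}$, such that $\theta'(0+)=-\infty$ and $D_\theta(s,t)=\theta(s)-\theta(t)-\theta'(t)(s-t)$ tends to $\infty$ as $t\to\infty$, for each $s\ge0$. It is *smooth* if it is $C^\infty$ on $\mathbb R_{++}$ and $\theta''>0$.

The separable Bregman functions with zone $\mathbb R^m_+$, defined by conditions B1–B6 of [13], are the sums $h(y)=\sum_ih_i(y_i)$ of kernels. Indeed, B4 follows from $t\theta'(t)\to0$ as $t\to0$, B5 follows from $D_\theta(s,t)\ge\theta(s)+\theta(t)-2\theta((s+t)/2)$, and the other conditions are immediate. All Bregman functions below are of this form. We write $\omega_i=(h_i')^{-1}=(h_i^*)'$, an increasing homeomorphism from $(-\infty,h_i'(\infty))$ onto $\mathbb R_{++}$.

Given $y^0\in\mathbb R^m_{++}$ and $\{\lambda_k\}\subset[\underline\lambda,\overline\lambda]\subset\mathbb R_{++}$, and with $u_i^k=h_i'(y_i^k)$, GALB is the iteration

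$$x^{k+1}=\operatorname*{argmin}_x\Big\{c^tx+\lambda_k\sum_ih_i^*\big(u_i^k+f_i(x)/\lambda_k\big)\Big\},\tag{1}$$

$$y_i^{k+1}=\omega_i\big(u_i^k+f_i(x^{k+1})/\lambda_k\big).\tag{2}$$

Put $\sigma_k=\sum_{j<k}\lambda_j^{-1}$ and $z^k=\sum_{j<k}\lambda_j^{-1}x^{j+1}$. The averaged sequence of [13] is $\bar x^k=z^k/\sigma_k$.

In linear programming the iterates lie on a path which does not depend on $\{\lambda_k\}$ (see [15], [7]). We need this fact in the following form.

**Proposition 1.**

i) For each $\sigma>0$ there is a unique $z=z(\sigma)$ such that

$$c+\sum_iy_ia_i=0,\qquad\text{where } y_i=y_i(\sigma)=\omega_i(u_i^0+a_i^tz-\sigma b_i).\tag{3}$$

ii) GALB is well defined. For $k\ge1$ we have $z^k=z(\sigma_k)$, $y^k=y(\sigma_k)$ and

$$x^{k+1}=\frac{z(\sigma_{k+1})-z(\sigma_k)}{\sigma_{k+1}-\sigma_k}.\tag{4}$$

iii) As $\sigma\to\infty$, $y(\sigma)$ converges to a dual solution $y^*$ with support $I$, and the distance from $z(\sigma)/\sigma$ to $S_P^*$ tends to $0$.

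*Proof.* i) Let $\Phi_\sigma(z)=c^tz+\sum_ih_i^*(u_i^0+a_i^tz-\sigma b_i)$. For small $\varepsilon>0$, Fenchel's inequality at $\hat y_i\pm\varepsilon$ gives $h_i^*(u)\ge\hat y_iu+\varepsilon|u|-\text{const}$. Thus $\Phi_\sigma$ is coercive. It is also lower semicontinuous and strictly convex on its domain.

If $x$ is feasible, then at $z=\sigma x$ all the arguments lie in the domains of the $\omega_i$. The same holds at the minimizer, because $\omega_i$ tends to $\infty$ at the right end of its domain. Hence (3) characterizes the unique minimizer.

ii) By induction, $u_i^k=u_i^0+a_i^tz^k-\sigma_kb_i$, and the minimand in (1) equals $\lambda_k\Phi_{\sigma_{k+1}}(z^k+x/\lambda_k)$ plus a constant.

iii) By Theorem 7(i) of [13], $\{y^k\}$ converges to a dual solution with the largest support. Any increasing sequence of times, beginning after $1$ and with gaps at least $1$, is a subsequence of some $\{\sigma_k\}$ with increments in $[1/2,1]$. So $y(\sigma)$ converges along every such sequence, and therefore it has a limit as $\sigma\to\infty$. Moreover,

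$$f_i\big(z(\sigma)/\sigma\big)=\big[h_i'(y_i(\sigma))-u_i^0\big]/\sigma.\tag{5}$$

This tends to $0$ for $i\in I$ and is eventually negative for $i\in J$. Hoffman's error bound gives the last assertion. ∎

## 3 Bounded Cells and Weighted Least Squares

The *cell* of $x\in\mathbb R^n$ is the set of points $x'$ with $\operatorname{sign}f_i(x')=\operatorname{sign}f_i(x)$ for all $i$. There are finitely many cells. Each one is a relatively open polyhedron whose closure is a union of cells, so the union of the bounded cells is compact. We define

$$\mathcal B=\{x\in M:\text{the cell of }x\text{ is bounded}\}.$$

This compact set contains $S_P^*$, and it is unchanged if the $f_i$ are multiplied by positive constants.

The next lemma collects known facts on weighted least squares (see [8], [1], [12]).

**Lemma 1.**

i) If $A^tw=0$ and $\operatorname{sign}w_i=\operatorname{sign}f_i(x)$ for all $i$, then the cell of $x$ is bounded.

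ii) Suppose that the cell of $p$ is bounded, and let $Z=\{i:f_i(p)=0\}$. There exist $d_i>0$ $(i\notin Z)$ such that $p$ is the unique minimizer of $Q(x)=\sum_{i\notin Z}d_if_i(x)^2$ subject to $f_i(x)=0$ $(i\in Z)$.

iii) For $d\in\mathbb R^m_{++}$ and $s\in\mathbb R^m$, let $L_d(s)$ be the minimizer of $\sum_id_i(a_i^tv-s_i)^2$ over $v\in\mathbb R^n$. The linear maps $L_d$ are bounded uniformly in $d$.

*Proof.* The cell of $x$ is unbounded if and only if there is $v\neq0$ such that $a_i^tv=0$ when $f_i(x)=0$, and $f_i(x)a_i^tv\ge0$ otherwise.

i) For such a $v$, all terms of $\sum_iw_ia_i^tv=0$ are nonnegative, so they all vanish. Then $Av=0$, which is impossible.

ii) Let $V=\{v:a_i^tv=0\ (i\in Z)\}$. No nonzero $v\in V$ satisfies $f_i(p)a_i^tv\ge0$ for all $i\notin Z$. By Stiemke's theorem, there are $d_i>0$ such that $\sum_{i\notin Z}d_if_i(p)a_i$ is orthogonal to $V$. This is the optimality condition for $p$. Uniqueness holds because $A$ has rank $n$.

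iii) The proof of (i) applies to any right hand side. Use it with $b=s$, $x=L_d(s)$ and $w_i=d_i(a_i^tx-s_i)$. It shows that $\{L_d(s):d\in\mathbb R^m_{++}\}$ is bounded for each $s$. Now let $s$ run over a basis of $\mathbb R^m$. ∎

**Theorem 1.** For every Bregman function, the sequence $\{x^k\}$ generated by GALB is bounded and its cluster points belong to $\mathcal B$.

*Proof.* For $k\ge1$, the vector $w=y^{k+1}-y^k$ satisfies $A^tw=0$ by (3), and $\operatorname{sign}w_i=\operatorname{sign}f_i(x^{k+1})$ by (2). By Lemma 1(i), $x^{k+1}$ lies in the compact union of the bounded cells. For $i\in I$ we have $f_i(x^{k+1})=\lambda_k(u_i^{k+1}-u_i^k)\to0$, because $y_i^*>0$. Hence the cluster points lie in $M$. ∎

## 4 Realization of All the Bounded Cells

We prove now that Theorem 1 is exact for each individual program. Equation (3) involves only one value of each $\omega_i$. We can therefore control a late iterate by changing the $\omega_i$ on short intervals, independently of the changes made for other iterates. Counterexamples based on the choice of the distance appear also in [3], for mirror descent and by a different construction.

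**Theorem 2.** Fix $(P)$, $y^0$, $\{\lambda_k\}$, a number $t_0>0$, and a Bregman function $h$ with smooth kernels. There is a Bregman function $\tilde h$ with smooth kernels such that

i) each $\tilde h_i'-h_i'$ is bounded and vanishes on $[t_0,\infty)$,

ii) the set of cluster points of the primal sequence generated with $\tilde h$ is exactly $\mathcal B$.

*Proof.* Take a sequence $\{p^j\}\subset\mathcal B$ whose set of cluster points is $\mathcal B$, and put

$$R=\big(1+\max_{x\in\mathcal B}\max_i|f_i(x)|\big)/\underline\lambda.$$

Let $z^k,u^k,y^k$ be generated with $h$. By Proposition 1(iii), $\{u_i^k\}$ is bounded for $i\in I$ and tends to $-\infty$ for $i\in J$. Fix a number $\underline u$ below all $u_i^0$, all $h_i'(t_0)$, and all $u_i^k-R$ with $i\in I$. Choose $1\le k_1<k_2<\cdots$ so that, for each $i\in J$, the intervals

$$N_{ij}=[u_i^{k_j}-R-1,\;u_i^{k_j}+R+1]\qquad(j\ge1)$$

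are pairwise disjoint and lie to the left of $\underline u$. We will change $\omega_i$ only for $i\in J$, and only inside these intervals.

Fix $j$ and abbreviate $k=k_j$, $\lambda=\lambda_k$, $u=u^k$, $y=y^k$, $p=p^j$. Take $Z$, $d_i$ and $Q$ from Lemma 1(ii), and note that $I\subset Z$. Define

$$G(x)=\sum_{i\in Z}\Big[h_i^*\big(u_i+f_i(x)/\lambda\big)-h_i^*(u_i)-y_if_i(x)/\lambda\Big].$$

Each term is a closed, convex, nonnegative function of $f_i(x)$ which vanishes only when $f_i(x)=0$. Hence, for $\varepsilon>0$, the function $G+\varepsilon Q/(2\lambda^2)$ is coercive and has a minimizer $x_\varepsilon$. Comparison with $p$ gives

$$Q(x_\varepsilon)\le Q(p),\qquad G(x_\varepsilon)\le\varepsilon Q(p)/(2\lambda^2).$$

As $\varepsilon\to0$, it follows that $x_\varepsilon$ remains bounded and that $f_i(x_\varepsilon)\to0$ for $i\in Z$. By Lemma 1(ii), $x_\varepsilon\to p$. In particular, $G$ is differentiable at $x_\varepsilon$ for small $\varepsilon$. Multiplying the optimality condition by $\lambda$ and adding $c+A^ty=0$, we get

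$$c+\sum_{i\in Z}\omega_i\big(u_i+f_i(x_\varepsilon)/\lambda\big)a_i+\sum_{i\notin Z}\big(y_i+\varepsilon d_if_i(x_\varepsilon)/\lambda\big)a_i=0.\tag{6}$$

Fix $\varepsilon$ so small that (6) holds, $\|x_\varepsilon-p\|\le1/j$, $|f_i(x_\varepsilon)|/\lambda\le R$ for all $i$, and

$$\omega_i(u_i-R-\tfrac12)<y_i-\varepsilon d_iR<y_i+\varepsilon d_iR<\omega_i(u_i+R+\tfrac12)\qquad(i\notin Z).\tag{7}$$

For $i\in Z\cap J$, let $\tilde\omega_i=\omega_i$ on $N_{ij}$. For $i\notin Z$, set

$$\tilde\omega_i(u_i+r)=y_i+\varepsilon d_ir\qquad(|r|\le R).\tag{8}$$

By (7), this extends to a $C^\infty$ function on $N_{ij}$ which has a positive derivative and equals $\omega_i$ near the endpoints.

Do this for every $j$, and let $\tilde\omega_i=\omega_i$ elsewhere. The functions $\tilde\omega_i$ and $\omega_i$ map each $N_{ij}$ onto the same interval, so their inverses differ by at most $2R+2$. Therefore

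$$\tilde h_i(t)=h_i(t)+\int_0^t\big(\tilde\omega_i^{-1}(s)-h_i'(s)\big)\,ds$$

is a smooth kernel which satisfies (i), and $\tilde h_i'(y_i^0)=u_i^0$.

Return to a fixed $j$. Since $\tilde\omega_i(u_i)=y_i$ for all $i$, the point $z^k$ solves (3) for $\tilde h$ at time $\sigma_k$. By (6) and (8), $z^k+x_\varepsilon/\lambda$ solves it at time $\sigma_{k+1}$. By uniqueness and (4), the iterate of index $k_j+1$ generated with $\tilde h$ is $x_\varepsilon$, which is within $1/j$ of $p^j$. So every point of $\mathcal B$ is a cluster point. By Theorem 1 there are no others. ∎

The kernels $\tilde h_i$ may differ from each other, as allowed in [13]. A common kernel suffices if the constraints are rescaled.

**Proposition 2.** Fix $(P)$, $y^0$ and $\{\lambda_k\}$. After multiplying the $f_i$ by suitable positive constants, there is a smooth kernel $\tilde\theta$ such that GALB with $\tilde h(y)=\sum_i\tilde\theta(y_i)$ has $\mathcal B$ as its set of primal cluster points.

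*Proof.* Let $Y$ be the space of $w\in\mathbb R^J$ such that $\sum_{i\in J}w_if_i$ is constant on $M$. Lemma 1(ii), applied at a relative interior point of $S_P^*$, shows that $Y$ contains a positive vector.

For distinct $i,l\in J$, the polynomial $w_if_i(x)-w_lf_l(x)$ does not vanish identically on $Y\times M$. Otherwise $f_i=\mu f_l$ on $M$ for some $\mu>0$. Then $Y$ would contain the vector whose only nonzero entries are $w_i=1$ and $w_l=-\mu$, which would give $2f_i=0$ on $M$, contradicting $i\in J$.

We can thus choose a positive $w\in Y$ and a relative interior point $x^\circ$ of $S_P^*$ such that the numbers $w_if_i(x^\circ)$ are distinct. For $i\in J$, replace $f_i$ by $g_i=f_i/(w_if_i(x^\circ)^2)$. The numbers $g_i(x^\circ)$ are distinct. Also, $x^\circ$ is the unique stationary point of the strictly convex function $-\sum_{i\in J}1/g_i$ on the relative interior of $S_P^*$.

Apply GALB to the rescaled problem with the common kernel $t-2\sqrt t$, for which $\omega(u)=(1-u)^{-2}$. If $v$ is parallel to $M$, then $c^tv=0$, and (3) gives

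$$\sum_{i\in J}\big[(1-u_i^0)/\sigma_k-g_i(\bar x^k)\big]^{-2}\,\nabla g_i^tv=0.\tag{9}$$

Let $\bar x\in S_P^*$ be a cluster point of $\{\bar x^k\}$. If $g_i(\bar x)=0$ for some $i\in J$, then for $v=x^\circ-\bar x$ the sum in (9) tends to $-\infty$ along a subsequence. So $\bar x$ is a relative interior point, and taking limits in (9) shows that $\bar x=x^\circ$.

By (5), $|u_i^k-u_l^k|\to\infty$ for distinct $i,l\in J$. In the proof of Theorem 2 we may then take all the intervals $N_{ij}$ pairwise disjoint, and make all the changes in the single function $\omega$. The choice of $\underline u$ ensures that the values used for $i\in I$ are not affected. ∎

## 5 The Sharp Condition on the Problem

A point $x$ is a *basic solution* if the vectors $a_i$ with $f_i(x)=0$ span $\mathbb R^n$. Let $\mathcal M$ be the matroid of linear dependence among the restrictions to $M$ of the $m+1$ affine functions $1,f_1,\dots,f_m$. We call a matroid *series-parallel* if it has no minor isomorphic to the four point line $U_{2,4}$ or to the cycle matroid of the complete graph $K_4$.

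We use three published results. The first two concern a finite arrangement of affine hyperplanes whose normals span the space. Its full-dimensional cells are called regions.

- All maximal bounded cells have the same dimension [9].
- The number of bounded regions equals the beta invariant of the matroid formed by the hyperplanes and the hyperplane at infinity [20].
- A matroid with at least two elements has a positive beta invariant if and only if it is connected [6]. In that case, the invariant equals $1$ if and only if the matroid is series-parallel [4].

**Theorem 3.** Fix $(P)$, $y^0$ and $\{\lambda_k\}$. The following statements are equivalent.

i) For every Bregman function, all cluster points of $\{x^k\}$ belong to $S_P^*$.

ii) The same conclusion holds for every common smooth kernel and every positive rescaling of the constraints.

iii) Every basic solution which lies in $M$ is feasible.

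iv) $\mathcal M$ is series-parallel.

*Proof.* By Theorems 1 and 2 and Proposition 2, each of (i) and (ii) is equivalent to $\mathcal B=S_P^*$.

A basic solution is a cell by itself, so $\mathcal B=S_P^*$ implies (iii). Conversely, the closure of a bounded cell contained in $M$ is a polytope whose vertices are basic solutions in $M$. Under (iii) these belong to the convex set $S_P^*$, so $\mathcal B=S_P^*$.

If $M$ is a point, both (iii) and (iv) hold. Otherwise, consider the arrangement in $M$ defined by those $f_i$ which are not constant on $M$. Its matroid, including the hyperplane at infinity, is $\mathcal M$ up to loops and parallel elements, which do not affect (iv). The relative interior of $S_P^*$ is a bounded region. By the first quoted result, $\mathcal B=S_P^*$ if and only if there is no other bounded region. By the other two, this is equivalent to (iv). ∎

Condition (iv) is the counterpart for GALB of Duffin's theorem [10], by which series-parallel networks are those where the directions of the currents do not depend on the resistances.

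SCA covers only cases in which $M$ is a point. Indeed, if $M$ is not a point, then some constraint in $J$ is tight at a vertex of $S_P^*$, and its optimal multiplier is zero.

## 6 The Sharp Condition on the Kernel

In this section $h(y)=\sum_i\theta(y_i)$, where the kernel $\theta$ is $C^2$ on $\mathbb R_{++}$ and $\theta''>0$. For small $t>0$ put

$$\kappa(t)=-\frac{t\,\theta''(t)}{\theta'(t)}.$$

**Definition 2.** The *slow variation assumption* SVA holds if $\lim_{t\to0^+}\kappa(\alpha t)/\kappa(t)=1$ for all $\alpha>0$.

The kernels of Examples 2 and 3 in [13] satisfy SVA. We have $\kappa(t)=-1/(1+\log t)$ for $t\log t$, and $\kappa(t)\to1-\beta$ for $t^\alpha-t^\beta$. Adding a linear term to $\theta$ changes neither the method nor the validity of SVA.

By the implicit function theorem, $z(\sigma)$ is continuously differentiable. With $d_i=1/\theta''(y_i(\sigma))$, differentiation of (3) gives

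$$y_i'=d_if_i(z'),\qquad\sum_id_if_i(z')a_i=0.\tag{10}$$

By (4), $x^{k+1}$ is the mean of $z'$ over $[\sigma_k,\sigma_{k+1}]$. As in [7], we study the iterates through the path.

**Theorem 4.** If $\theta$ satisfies SVA, then for every $(P)$, $y^0$ and $\{\lambda_k\}$ we have $x^k-\bar x^k\to0$. In particular, all cluster points of $\{x^k\}$ belong to $S_P^*$.

*Proof.* All limits in $\sigma$ are taken as $\sigma\to\infty$. Put $v=z'-z/\sigma$ and $s_i=-f_i(z/\sigma)$. Then $f_i(z')=a_i^tv-s_i$, so (10) says that $v=L_d(s)$. By Proposition 1(iii), $s$ remains bounded and $s_i\to0$ for $i\in I$. We will find $\tilde s$ such that $L_d(\tilde s)=0$ and $s-\tilde s\to0$.

Let $\varphi(t)=-\theta'(t)/\theta''(t)=t/\kappa(t)$, with $\varphi(0)=0$. By SVA, $\varphi$ is regularly varying at $0$ with index $1$. Hence $\varphi(t)\to0$ as $t\to0$, and the uniform convergence theorem ([2], Theorem 1.5.2) gives

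$$\lim_{t\to0^+}\ \sup_{0\le\alpha\le\alpha_0}\Big|\frac{\varphi(\alpha t)}{\varphi(t)}-\alpha\Big|=0\qquad\text{for every }\alpha_0>0.\tag{11}$$

By (5),

$$\sigma d_is_i=(1+o(1))\,\varphi(y_i)\qquad(i\in J).\tag{12}$$

The cone $\{g_J:A^tg=0,\ g_J\ge0\}$ is polyhedral. Choose $g^1,\dots,g^r\in\ker A^t$ whose $J$-parts are nonzero and generate it. Since $y-y^*\in\ker A^t$ and $y^*_J=0$, we can write

$$y_J=\sum_\ell t_\ell\, g^\ell_J,\qquad t_\ell=t_\ell(\sigma)\ge0.$$

All $t_\ell$ tend to $0$, because $y_J\to0$. Define $w=\sum_\ell\varphi(t_\ell)g^\ell$. Then $A^tw=0$ and $w\to0$. If $i\in J$ and $g_i^\ell>0$, then $0\le t_\ell/y_i\le1/g_i^\ell$. So (11) yields

$$\frac{w_i}{\varphi(y_i)}=\sum_\ell g_i^\ell\,\frac{t_\ell}{y_i}+o(1)=1+o(1)\qquad(i\in J).\tag{13}$$

Let $\tilde s_i=w_i/(\sigma d_i)$. Then $\sum_id_i\tilde s_ia_i=0$, that is, $L_d(\tilde s)=0$. For $i\in J$, (12) and (13) give $\tilde s_i=(1+o(1))s_i$. For $i\in I$, $d_i$ has a positive limit, so $\tilde s_i\to0$. Thus $s-\tilde s\to0$, and $v=L_d(s-\tilde s)\to0$ by Lemma 1(iii).

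Finally, $(z/\sigma)'=v/\sigma\to0$, and the intervals $[\sigma_k,\sigma_{k+1}]$ have bounded length. Averaging $z'=z/\sigma+v$ over them gives $x^{k+1}-\bar x^{k+1}\to0$. Proposition 1(iii) completes the proof. ∎

For the converse we need the following *regularity assumption* RA: $\theta$ is $C^3$ near $0$, and there is $C\ge1$ such that, for all small $t>0$,

$$-C\theta''(t)\le t\,\theta'''(t)\le0,\qquad t\,\theta''(t)\ge1/C.\tag{14}$$

The entropy and the power kernels mentioned above satisfy RA.

**Theorem 5.** If $\theta$ satisfies RA, the following statements are equivalent.

i) $\theta$ satisfies SVA.

ii) For every $(P)$, $y^0$ and $\{\lambda_k\}$, all cluster points of $\{x^k\}$ belong to $S_P^*$.

iii) For every $(P)$ with $n=1$, with $y^0=(1,\dots,1)$ and $\lambda_k=1$, all cluster points of $\{x^k\}$ are feasible.

*Proof.* By Theorem 4, it suffices to show that (iii) fails when SVA fails. We may assume that $\theta'(1)=0$, so that $u^0=0$. Write $E=-\theta'$.

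By (14), $\log\theta''(t)$ is a Lipschitz function of $\log t$ for small $t$. Also

$$E(t)\ge\int_t^{2t}\theta''(s)\,ds\ge2^{-C}t\,\theta''(t).$$

Thus $\kappa\le2^C$, and $\log E(t)$ is a Lipschitz function of $\log t$ as well. Since SVA fails, there are $\alpha>1$, a sequence $t_j\to0$ and numbers $\rho,\rho'>0$ such that

$$\frac{E(\alpha t_j)}{E(t_j)}\to\rho,\qquad\frac{\theta''(\alpha t_j)}{\theta''(t_j)}\to\rho',\qquad\alpha\rho'\ne\rho.$$

Therefore

$$\xi=\frac{\alpha\rho}{1+\alpha\rho},\qquad\zeta=\frac{\alpha^2\rho'}{1+\alpha^2\rho'}$$

are distinct points of $(0,1)$. We will place a constraint between them, and find times at which the average is near $\xi$ while the iterate is near $\zeta$.

Let $\eta=(\xi+\zeta)/2$ and $\beta=4\alpha/(\zeta-\xi)$, and define

$$f_1(x)=-x,\qquad f_2(x)=\alpha(x-1),\qquad f_3(x)=\beta(x-\eta).$$

Then $f_3(\xi)=-2\alpha$ and $f_3(\zeta)=2\alpha$. Take $c=0$, $N$ copies of each of $f_1$ and $f_2$, and one copy of $f_3$. The feasible set is bounded and all constraints are slack at $\xi$, so $y(\sigma)\to0$. Copies of a constraint have the same multiplier, and (3) reads

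$$y_1=\alpha y_2+\beta y_3/N.\tag{15}$$

Below, the constants in $O(\cdot)$ do not depend on $N$ or $j$, and $o(1)$ refers to $j\to\infty$. We first take $N$ large, and then $j$ large.

Let $\delta=|\beta|/(N\alpha)$. For $r\in[1-\delta,1+\delta]$, put

$$z=E(r\alpha t_j),\qquad\sigma=z+E(t_j)/\alpha.$$

The multipliers assigned to $(z,\sigma)$ by the second formula in (3) are $y_1=r\alpha t_j$, $y_2=t_j$ and $y_3=\omega(\sigma f_3(z/\sigma))$. The Lipschitz property of $\log E$ gives $z/\sigma=\xi+O(1/N)+o(1)$. Hence $\sigma f_3(z/\sigma)\le-\alpha\sigma\le-E(t_j)$, that is, $y_3\le t_j$.

The continuous map $r\mapsto1+\beta y_3/(N\alpha t_j)$ therefore sends $[1-\delta,1+\delta]$ into itself. At a fixed point, (15) holds. By uniqueness in Proposition 1(i), we have found times $\sigma^{(j)}\to\infty$ at which the path satisfies

$$y_1=\alpha t_je^{O(1/N)},\qquad y_2=t_je^{O(1/N)},\qquad y_3\le t_je^{O(1/N)}.\tag{16}$$

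By (10),

$$z'=\frac{N\alpha^2d_2+\beta^2d_3\eta}{Nd_1+N\alpha^2d_2+\beta^2d_3}\in[0,1].\tag{17}$$

Using (10) and (14), we get $|(\log y_i)'|\le C\max_{[0,1]}|f_i|$ for large $\sigma$. So (16) persists on the interval $[k/N,(k+1)/N]$ which contains $\sigma^{(j)}$. On this interval, the Lipschitz property of $\log\theta''$ gives $d_2/d_1=\rho'+O(1/N)+o(1)$. Since $\theta''$ is nonincreasing near $0$, we also have $d_3=O(d_2)$. By (17), $z'=\zeta+O(1/N)+o(1)$ on the whole interval.

Fix a large $N$ and run GALB with $\lambda_k=N$, so that $\sigma_k=k/N$. By (4), $f_3(x^{k+1})\ge\alpha$ for infinitely many $k$. The sequence is bounded, so it has an infeasible cluster point.

Finally, replace $b$ by $b/N$ and take $\lambda_k=1$. The new path is $z(\sigma/N)$, so both the iterates and the feasible set are divided by $N$. Thus (iii) fails. ∎

## 7 Examples

Section 12 of [13] also raises the possibility that at least one cluster point is optimal. Our first example rules this out.

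**Example 1:** Fix $\varepsilon\in(0,1)$ and define a kernel by

$$\theta'(t)=\log_2t+\frac{\varepsilon}{\pi}\sin(\pi\log_2t).$$

It is real analytic on $\mathbb R_{++}$, and the ratio of $\theta''$ to the second derivative of $t\log_2t$ lies in $[1-\varepsilon,1+\varepsilon]$. With $\beta=20/\varepsilon$, consider

$$\min 0\quad\text{s.t.}\quad-x-1\le0,\quad2x-1\le0,\quad\beta x-2\le0,\quad-\beta x-2\le0.$$

Here $S_P^*=[-\varepsilon/10,\varepsilon/10]$, the only dual solution is $0$, and $(0,0)$ is a strictly complementary pair. Take $y^0=(1,1,1,1)$ and $\lambda_k=1$. We claim that, for some $\gamma>\varepsilon/5$,

$$\lim_{j\to\infty}x^{2j+1}=\gamma,\qquad\lim_{j\to\infty}x^{2j}=-\gamma.\tag{18}$$

Note that $\omega(u-2)=\omega(u)/4$. For $k=2j+r$ with $r\in\{0,1\}$, equation (3) multiplied by $4^j$ becomes

$$F_r(z)+4^{-j}\beta\big[\omega(\beta z-2r)-\omega(-\beta z-2r)\big]=0,$$

where $F_r(z)=2\omega(2z-r)-\omega(-z-r)$. The left hand side is increasing in $z$ and converges pointwise to the strictly increasing function $F_r$. So $z^{2j+r}$ converges to the unique zero $\zeta_r$ of $F_r$.

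Write $\omega(2\zeta_r-r)=2^{-\tau_r}$, so that $\omega(-\zeta_r-r)=2^{1-\tau_r}$. Applying $\theta'$ to these two equations and solving, we obtain

$$\tau_r=r+\frac23+\frac{\varepsilon}{3\pi}\sin\pi\tau_r,\qquad\zeta_r=-\frac13-\frac{2\varepsilon}{3\pi}\sin\pi\tau_r.$$

The first equation gives $1/2<\tau_r-r<5/6$, so $\sin\pi\tau_0>1/2$ and $\sin\pi\tau_1<-1/2$. Hence $\gamma=\zeta_1-\zeta_0>2\varepsilon/(3\pi)>\varepsilon/5$. Since $x^k=z^k-z^{k-1}$, (18) follows.

Thus every sufficiently late iterate violates a constraint by more than $2$, although $\bar x^k$ converges to the midpoint of $S_P^*$.

**Example 2:** For $\min0$ subject to $-x\le0$, $x-1\le0$ and $x-L\le0$, with $L>1$, we have $S_P^*=[0,1]$, $\mathcal B=[0,L]$ and $\mathcal M=U_{2,4}$. By Theorem 2, one redundant constraint can produce cluster points at distance $L-1$ from the feasible set.

Redundant constraints are not essential. If $S_P^*$ is a polygon other than a triangle or a parallelogram, the lines of two nonadjacent sides meet outside it. Then Theorem 3(iii) fails for every description of the problem.

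**Example 3:** Let $q(r)=\frac12+\frac14\sin\log(1+r)$, and take a smooth kernel such that

$$\theta'(t)=-\exp\Big(\int_0^{\log(1/t)}q(r)\,dr\Big)\qquad(0<t\le1).$$

Such a kernel exists because $|\theta'(t)|\le t^{-3/4}$ is integrable at $0$. We have $\kappa(t)=q(\log(1/t))$, so SVA holds and Theorem 4 applies.

Consider $\min0$ subject to $-x\le0$ and $2(x-1)\le0$. Equation (3) gives $y_1=2y_2$, and then

$$\frac{z}{\sigma-z}=\frac{2\theta'(2y_2)}{\theta'(y_2)}+o(1)=2^{1-\kappa(y_2)}+o(1).$$

As $y_2(\sigma)$ tends continuously to $0$, $\kappa(y_2)$ takes every value in $[1/4,3/4]$ infinitely often. Since $(z/\sigma)'\to0$, the sequences $\{\bar x^k\}$ and $\{x^k\}$ have a nondegenerate interval of cluster points, all of them optimal. So optimality of the cluster points cannot be strengthened to convergence, either in Theorem 4 above or in Theorem 10 of [13].

## References

[1] Ben-Tal, A., Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139 (1990).

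[2] Bingham, N.H., Goldie, C.M., Teugels, J.L. *Regular Variation.* Cambridge University Press (1987).

[3] Bolte, J., Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* 195 (2022).

[4] Brylawski, T. A combinatorial model for series-parallel networks. *Trans. Amer. Math. Soc.* 154 (1971).

[5] Cominetti, R., San Martín, J. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.* 67 (1994).

[6] Crapo, H. A higher invariant for matroids. *J. Combin. Theory* 2 (1967).

[7] Cruz Neto, J.X., Ferreira, O.P., Iusem, A.N., Monteiro, R.D.C. Dual convergence of the proximal point method with Bregman distances for linear programming. *Optim. Methods Softw.* 22 (2007).

[8] Dikin, I.I. On the speed of an iterative process. *Upravlyaemye Sistemy* 12 (1974).

[9] Dong, X. On the bounded complex of an affine oriented matroid. *Discrete Comput. Geom.* 35 (2006).

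[10] Duffin, R.J. Topology of series-parallel networks. *J. Math. Anal. Appl.* 10 (1965).

[11] Eckstein, J. Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. *Math. Oper. Res.* 18 (1993).

[12] Hanke, M., Neumann, M. The geometry of the set of scaled projections. *Linear Algebra Appl.* 190 (1993).

[13] Iusem, A.N. Augmented Lagrangian methods and proximal point methods for convex optimization. *Investigación Operativa* 8 (1999).

[14] Iusem, A.N., Monteiro, R.D.C. On dual convergence of the generalized proximal point method with Bregman distances. *Math. Oper. Res.* 25 (2000).

[15] Iusem, A.N., Svaiter, B.F., Cruz Neto, J.X. Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds. *SIAM J. Control Optim.* 37 (1999).

[16] Kiwiel, K.C. Proximal minimization methods with generalized Bregman functions. *SIAM J. Control Optim.* 35 (1997).

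[17] Laude, E. All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710 (2026).

[18] Tseng, P., Bertsekas, D.P. On the convergence of the exponential multiplier method for convex programming. *Math. Program.* 60 (1993).

[19] Yan, S., He, N. Bregman augmented Lagrangian method and its acceleration. arXiv:2002.06315 (2020).

[20] Zaslavsky, T. Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Mem. Amer. Math. Soc.* 154 (1975).
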